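\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Quota Ordering of Ritz Step-Sizes: Optimal-Order Complexity\\ on Strictly Convex Quadratics with Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient method with memory $m$ can choose among $m$ reciprocal Ritz values as step-sizes. If it applies all of them in sweeps, its worst-case iteration count on strictly convex quadratics with condition number $\kappa$ is at least of order $(\kappa/m)\log(1/\varepsilon)$. We prove that selecting among the candidates makes the gain from memory exponential instead of linear, until the exponent of $\kappa$ is close to $1/2$. Every step-size is the reciprocal of a Ritz value on a Krylov space of the current gradient of dimension at most $m$. The rule holds candidates back until a dyadic part of the spectrum exceeds a quota, and then applies an accurate candidate from that part. In exact arithmetic, in every dimension and from every starting point, a fixed quota gives $O((\kappa e^{-cm}+\kappa^{5/8})\log(1/\varepsilon))$ iterations. With suitable quotas, memory $O(\gamma^{-1}\log\kappa)$ gives the exponent $1/2+\gamma$, and memory $O(\log^2\kappa)$ gives the optimal order $\sqrt\kappa\log(1/\varepsilon)$. The constants in the memory bounds are explicit but large. Each step costs one matrix--vector product. With $m$ warm-start steps, the same step-sizes can also be computed from two stored gradients and $O(m)$ scalars. The proof rests on a conservation law for weights attached to the candidates and on a bound for the weight that the applied steps remove.
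\end{abstract}

\section{Introduction}

\subsection{Motivation and problem setting}

Spectral gradient methods take their step-sizes from eigenvalue estimates collected during the iteration. Once several estimates are available, the method must decide which one to use. Experiments show that this decision matters. This paper determines what it can achieve in the worst case when the memory grows slowly with the condition number.

We consider
\begin{equation}\label{eq:problem}
 \min_{x\in\mathbb R^n}\ f(x)=\tfrac12x^\top Ax-b^\top x,\qquad A=A^\top\succ0,
\end{equation}
with eigenvalues $\lambda_1\le\dots\le\lambda_n$, condition number $\kappa=\lambda_n/\lambda_1$, minimizer $x^*$ and minimum $f^*$. The gradient iteration is
\[
 x^{k+1}=x^k-\alpha_kg^k,\qquad g^k=Ax^k-b,\qquad g^{k+1}=(I-\alpha_kA)g^k .
\]
Let $\mathcal K_d(g)=\operatorname{span}\{g,Ag,\dots,A^{d-1}g\}$. We call $\alpha_k$ a \emph{Ritz step-size of memory $m$} if $\alpha_k^{-1}$ is a Ritz value of $A$ on $\mathcal K_d(g^k)$ for some $d\le m$. For $m=1$ the only choice is the steepest-descent step-size. A point $x$ has \emph{accuracy} $\varepsilon\in(0,1/2]$ if $f(x)-f^*\le\varepsilon\,(f(x^0)-f^*)$. Arithmetic is exact throughout.

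\subsection{Ritz step-sizes and related work}

\noindent\textit{Rates of spectral rules.}
The Barzilai--Borwein (BB) method \cite{BB} uses a delayed Rayleigh quotient, and Yuan's step-size \cite{Yuan} comes from a two-dimensional projection. Fletcher's limited-memory steepest-descent method (LMSD) \cite{Fletcher} applies all $m$ Ritz values of a window of past gradients. The modification of Gu and Du \cite{GuDu} picks one of them at each refresh. $R$-linear convergence is known for BB \cite{DaiLiao} and LMSD \cite{CurtisGuo,YangYuanLMSD}. The worst-case rate of BB is that of steepest descent \cite{LiSun,YangYuanBB}. Complete sweeps with current Ritz values reproduce the method studied by Forsythe \cite{Forsythe}, and they gain at most a factor of order $m$ in the worst case. Recent superlinear results for cyclic rules \cite{GuCSD,GuRitz} concern the asymptotic behavior on a fixed problem.

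\medskip
\noindent\textit{Accelerated schedules.}
The optimal order $\sqrt\kappa\log(1/\varepsilon)$ is attained by conjugate gradients \cite{HS}, which change the search direction. Chebyshev step-sizes attain it from known spectral bounds \cite{Young}. The method of \cite{ZPB} attains the optimal rate asymptotically by placing an arcsine-distributed sequence between estimates of the extreme eigenvalues. Kelner et al.\ \cite{Kelner} interleave long and short steps for objectives with separated scales. In these schedules the step-sizes are designed, and are not the Ritz values themselves.

\medskip
\noindent\textit{Restarted Lanczos methods.}
Taking a Ritz step while keeping the other Ritz pairs is an implicit restart with an exact shift \cite{Sorensen}, or equivalently a thick restart \cite{WuSimon}. Morgan \cite{Morgan} uses such restarts for linear systems. Stathopoulos, Saad and Wu \cite{SSW} observed that changing the retained set from one restart to the next can speed up convergence. Casulli and Robol \cite{CasulliRobol} instead compress the Lanczos basis to a rational Krylov space. We use the algebra of exact shifts. The selection rule and its analysis are the new parts.

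\medskip
\noindent\textit{The ordering problem.}
Zhou, Gu and Yuan \cite{ZGY} separate the construction of candidates from their ordering. They emphasize \emph{spectral rebound}, the amplification of high-frequency components by a step aimed at a low frequency. Their method RASG ranks Ritz candidates with this effect in mind, and computes them from scalar products of consecutive gradients, a device called pseudo-memory. They prove $R$-linear convergence. They also count phases in idealized models, and note that these counts are not iteration bounds. To our knowledge, no ordering of Ritz step-sizes with memory $\kappa^{o(1)}$ has been shown to improve the exponent of $\kappa$ in the steepest-descent bound.

Two questions remain:
\begin{enumerate}
\item Can the choice among Ritz candidates change the worst-case order of the iteration count?
\item How much memory suffices for the optimal order?
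\end{enumerate}

\subsection{Contributions}

\begin{enumerate}
\item \textit{A conservation law for Ritz candidates.} We attach to each candidate the inverse squared norm of the gradient that would remain after all the other candidates were applied. Enlarging the Krylov space adds a known amount to the total weight. Applying a candidate removes its own weight and changes no other. The method converges at the optimal order as long as it keeps a fixed fraction of the weight it has received.

\item \textit{A quota ordering.} We allow $s$ held candidates per dyadic scale, counted cumulatively from the bottom of the spectrum. For $s\ge1600$, we prove that the fraction of weight kept is at least $\frac12\kappa^{-400/s}$ between restarts (Proposition~\ref{prop:retention}). The rule takes no spectral bounds as input.

\item \textit{Iteration bounds for every memory size.} For $s\ge1600$ and every $m$, the method reaches accuracy $\varepsilon$ on \eqref{eq:problem} within
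\[
 O\Bigl(\bigl(\kappa\,2^{-m/(4s)}+\kappa^{1/2+200/s}\bigr)\log\frac1\varepsilon\Bigr)
\]
steps (Theorem~\ref{thm:main}). Memory $O(\log^2\kappa)$ therefore suffices for the optimal order, whereas complete sweeps need memory $\Omega(\sqrt\kappa)$. When $m\ge s(\log_2\kappa+3)$, up to $s$ large outlying eigenvalues cost at most $\log_2\kappa$ steps each and otherwise drop out of the bound (Theorem~\ref{thm:outliers}).
\end{enumerate}

These bounds concern the new ordering. Its candidates come from a Krylov space of the current gradient, and in the pseudo-memory realization from that gradient with the warm-start factors left out. LMSD and RASG use the Krylov space of a delayed gradient, and we prove no new upper bound for them.

\subsection{Organization}

Section~\ref{sec:weights} defines the weights and describes how they evolve. Section~\ref{sec:method} gives the method and its two realizations. Section~\ref{sec:convergence} contains the iteration bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

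\section{Ritz Candidates and Rebound Weights}\label{sec:weights}

\subsection{Candidate pools and their weights}

A \emph{pool} consists of a point $x$, its gradient $g$, and an integer $d\ge0$ with $\dim\mathcal K_d(g)=d$. Its \emph{candidates} are the Ritz values $\theta_1<\dots<\theta_d$ of $A$ on $\mathcal K_d(g)$. They lie in $[\lambda_1,\lambda_n]$. Put
\[
 p(\lambda)=\prod_{i=1}^d\Bigl(1-\frac\lambda{\theta_i}\Bigr),\qquad
 p_i(\lambda)=\prod_{l\ne i}\Bigl(1-\frac\lambda{\theta_l}\Bigr).
\]
The \emph{look-ahead point} $\hat x$ is the point reached from $x$ by the $d$ gradient steps with step-sizes $1/\theta_i$. Its gradient and its energy are
\[
 \hat g=p(A)g,\qquad E=\hat g^\top A^{-1}\hat g=2\bigl(f(\hat x)-f^*\bigr).
\]

\begin{definition}[Rebound weights]
The \emph{weight} of the candidate $\theta_i$ and the \emph{weight function} of the pool are
\begin{equation}\label{eq:weights}
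 w_i=\frac1{\|p_i(A)g\|^2},\qquad
 W(z)=\sum_{i=1}^d w_i\,\frac{\theta_i}{\theta_i+z},\qquad z\ge0 .
\end{equation}
\end{definition}

Thus $W(0)$ is the total weight, and $W(z)$ is a smoothed measure of the weight above the scale $z$.

\begin{lemma}[Weight controls energy]\label{lem:basic}
The point $\hat x$ minimizes $f$ over $x+\mathcal K_d(g)$. The vectors $y_i=\sqrt{w_i}\,p_i(A)g$ are orthonormal Ritz vectors, and
\begin{equation}\label{eq:residual}
 y_i-\theta_i^{-1}Ay_i=\sqrt{w_i}\,\hat g .
\end{equation}
Moreover,
\begin{equation}\label{eq:EW}
 \lambda_1\,E\,W(0)\le1 .
\end{equation}
\end{lemma}

\begin{remark}[Interpretation of the weights]
The vector $p_i(A)g$ is the gradient left after all candidates except $\theta_i$ have been applied. So $1/w_i$ is the strength of the $i$-th Ritz component after the rebound that the other candidates would cause. By \eqref{eq:residual}, $w_i$ is also proportional to the squared relative Ritz residual. Component strength and Ritz accuracy are the two ingredients of the selection rules in \cite{GuDu,ZGY}. In the present form they give the same ranking.
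\end{remark}

\subsection{Release and extension}

The method uses two operations. A \emph{release} of $\theta_i$ takes the gradient step with step-size $1/\theta_i$ and lowers $d$ by one. An \emph{extension} raises $d$ by one and leaves $x$ unchanged. It is possible whenever $\hat g\ne0$.

The next lemma is the exact-shift property \cite{Sorensen,Morgan} in our notation.

\begin{lemma}[Release]\label{lem:release}
After a release of $\theta_i$, the candidates are the $\theta_l$ with $l\ne i$. Their weights and Ritz vectors are unchanged, and so are $\hat x$, $\hat g$ and $E$.
\end{lemma}

A superscript $+$ marks a quantity after an extension. The candidates interlace:
\begin{equation}\label{eq:interlace}
 \theta_i^+\le\theta_i\le\theta_{i+1}^+,\qquad i=1,\dots,d .
\end{equation}
Define the \emph{inflow} $u$, the \emph{pivot} $\delta$ and the \emph{displacement} $\varphi(z)$ of the extension by
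\begin{equation}\label{eq:defs}
 u=\frac1{\|\hat g\|^2},\qquad
 \delta=\frac{\prod_{i=1}^{d+1}\theta_i^+}{\prod_{i=1}^d\theta_i},\qquad
 \varphi(z)=\sum_{i=1}^{d+1}\log\Bigl(1+\frac z{\theta_i^+}\Bigr)-\sum_{i=1}^d\log\Bigl(1+\frac z{\theta_i}\Bigr).
\end{equation}
By \eqref{eq:interlace}, $\delta\le\lambda_n$ and $\varphi(z)\ge0$ for $z\ge0$.

\begin{lemma}[Extension]\label{lem:extension}
Every extension satisfies
\begin{align}
 W^+(z)&=e^{-\varphi(z)}\bigl(W(z)+u\bigr),\qquad z\ge0,\label{eq:transport}\\
 E-E^+&=\frac1{u\,\delta},\label{eq:energy}\\
 \sum_{i=1}^{d+1}\frac1{\theta_i^+}-\sum_{i=1}^d\frac1{\theta_i}&=(E-E^+)\bigl(W(0)+u\bigr).\label{eq:trace}
\end{align}
\end{lemma}

These identities come from the classical theory of kernel polynomials \cite{Szego}, and \eqref{eq:energy} is the energy identity of conjugate gradients \cite{HS}. At $z=0$, \eqref{eq:transport} says that the total weight grows by exactly $u$. For $z>0$, it says that weight crosses the scale $z$ downward at the relative rate at which candidates move down at that scale. The quota ordering is built on this link.

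\subsection{Two classical benchmarks}

A \emph{complete sweep} applies all Ritz values on $\mathcal K_m(g)$. The following facts are standard, and a proof is included for comparison.

\begin{proposition}\label{prop:benchmark}
Let $\kappa>1$.
\begin{enumerate}
\item For every $m$ there is a problem \eqref{eq:problem} with condition number $\kappa$ on which complete sweeps satisfy
$f(x^k)-f^*\ge e^{-4mk/(\kappa-1)}(f(x^0)-f^*)$ whenever $m$ divides $k$.
\item For every $k$ there is such a problem on which any $k$ gradient steps satisfy
$f(x^k)-f^*\ge e^{-4k/\sqrt{\kappa-1}}(f(x^0)-f^*)$.
\end{enumerate}
\end{proposition}

\section{The Quota Ordering}\label{sec:method}

A complete sweep discards all the weight in the pool. Holding every candidate keeps all the weight, but needs unbounded memory. The rule below holds a limited number of candidates at each scale.

\subsection{Counts, quotas and ranking}

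For $j\in\mathbb Z$ define a ramp, a band and a count:
\[
 \phi_j(\theta)=\min\bigl\{1,\max\{0,\,2-2^{-j}\theta\}\bigr\},\qquad
 B_j=(2^{j-1},2^{j+1}),\qquad
 N_j=\sum_{i=1}^d\phi_j(\theta_i).
\]
The ramp equals $1$ up to $2^j$ and vanishes from $2^{j+1}$ on. Hence $N_j$ is a smoothed count of the candidates at or below the scale $2^j$. The smoothing prevents many candidates from entering the count through a small displacement.

Let $\mu$ be the smallest candidate seen since the pool was last empty. Given a real parameter $s\ge1$, the \emph{quota} at level $j$ is
\begin{equation}\label{eq:quota}
 Q_j=s\,\max\bigl\{0,\ j+1-\lfloor\log_2\mu\rfloor\bigr\}.
\end{equation}
If some quota is exceeded, the method takes the smallest $j$ with $N_j>Q_j$ and releases a candidate $\theta_i$ with
\begin{equation}\label{eq:rule}
 i\in\arg\min\Bigl\{\frac{w_l}{\phi_j(\theta_l)}:\ \theta_l\in B_j\Bigr\}.
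\end{equation}
We call this a \emph{release at level $j$}. Ties are broken arbitrarily.

\begin{lemma}\label{lem:rule}
If a quota is exceeded, then a smallest such level $j$ exists and $\sum_{\theta_l\in B_j}\phi_j(\theta_l)>s$. The released candidate satisfies
\begin{equation}\label{eq:cheap}
 w_i\le\frac{15}{2s}\,\phi_j(\theta_i)\,\bigl(W(2^j)-W(2^{j+1})\bigr).
\end{equation}
If no quota is exceeded, then
\begin{equation}\label{eq:size}
 d<s\bigl(\log_2(\lambda_n/\mu)+3\bigr).
\end{equation}
\end{lemma}

\subsection{Algorithm}

A \emph{round} is one extension followed by the releases that restore all quotas. If the pool is still full, the method \emph{restarts} by releasing every candidate.

\begin{algorithm}[ht]
\caption{Gradient method with quota ordering}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0$, memory $m\ge1$, quota parameter $s\ge1$, number of steps $T$
\State $x\gets x^0$;\ \ $d\gets0$;\ \ $\mu\gets\infty$
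\For{$t=1,\dots,T$}
 \State \textbf{if} $\hat g=0$ \textbf{then} leave the loop
 \State $d\gets d+1$; compute the candidates $\theta_i$ and the weights $w_i$;\ \ $\mu\gets\min\{\mu,\theta_1\}$
 \While{$N_j>Q_j$ for some $j$}
  \State take the smallest such $j$ and choose $i$ by \eqref{eq:rule}
  \State $x\gets x-\theta_i^{-1}\nabla f(x)$; remove $\theta_i$ from the pool;\ \ $d\gets d-1$
 \EndWhile
 \State \textbf{if} $d=m$ \textbf{then} release all candidates and set $\mu\gets\infty$
\EndFor
\State release all remaining candidates and \Return $x$
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:release}, every step of Algorithm~\ref{alg:main} uses a Ritz step-size of memory $m$. The number of steps equals the number of extensions. The output, denoted by $x^T$, is therefore the result of $T$ gradient steps, unless $x^*$ is reached earlier. No decision inside the loop depends on $T$, so one may instead stop when $\|\hat g\|$ is small. The values $f(\hat x)$ never increase, although the values at the intermediate iterates may.

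\subsection{Limited-memory and pseudo-memory realizations}

The first realization below is thick-restart Lanczos. The second uses the moment recovery of \cite{GuDu,ZGY} with a different anchor gradient. Fix nonzero warm-start step-sizes $\bar\alpha_0,\dots,\bar\alpha_{m-1}$, and put $\omega(\lambda)=\prod_j(1-\bar\alpha_j\lambda)$.

\begin{proposition}\label{prop:realization}
\leavevmode
\begin{enumerate}
\item Algorithm~\ref{alg:main} can be run with $m+O(1)$ stored vectors and, after $g^0$ is formed, one product with $A$ per round.
\item Consider the gradient method that starts at $x^0$, takes the $m$ warm-start steps, and then uses the step-sizes that Algorithm~\ref{alg:main} generates from $x^0$. This method can compute those step-sizes from the norms and consecutive inner products of its own gradients. Between steps it keeps the iterate, two gradients and $O(m)$ scalars. Its final point $\tilde x$ satisfies
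\[
 f(\tilde x)-f^*\le\|\omega(A)\|^2\bigl(f(x^T)-f^*\bigr).
\]
\end{enumerate}
\end{proposition}

If all $\bar\alpha_j\in(0,2/\lambda_n]$, then $\|\omega(A)\|\le1$. If the first steepest-descent step-size is repeated, as in \cite{ZGY}, then $\|\omega(A)\|\le\kappa^m$. In that case $\log(1/\varepsilon)$ is replaced by $\log(1/\varepsilon)+2m\log\kappa$ in the bounds below.

\section{Convergence Analysis}\label{sec:convergence}

A release at level $j$ removes a fraction $O(1/s)$ of the weight near the scale $2^j$. Before more than a bounded amount can be released there again, other candidates must move down into the count $N_j$. By \eqref{eq:transport}, that motion carries a fixed fraction of the local weight to lower scales. Weight therefore passes through each scale with a relative loss $O(1/s)$. There are about $\log_2\kappa$ scales. This section makes the argument exact.

\medskip
\noindent\textit{Setup.}
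Assume $s\ge1600$ and put
\[
 a=400/s\le1/4 .
\]
A \emph{cycle} is a maximal sequence of rounds not separated by a restart. It begins with an empty pool. Fix a cycle and number its rounds $1,2,\dots$. Let $u_t$, $\delta_t$ and $\varphi_t$ belong to the extension in round $t$. Let $E_t$, $W_t$ and $\mu_t$ be the values at the end of round $t$, before any restart. At the start of the cycle the energy is $E_0$, and $W_0=0$. Put
\[
 U_t=u_1+\dots+u_t,\qquad R_t=\lambda_n/\mu_t\in[1,\kappa].
\]
The \emph{flux} through the scale $z$ in round $t$ is
\[
 \psi_t(z)=\bigl(1-e^{-\varphi_t(z)}\bigr)\bigl(W_{t-1}(z)+u_t\bigr)\ge0 .
\]
Let $\mathcal R_t$ be the list of pairs $(\theta,w)$ released in rounds $1,\dots,t$, with each weight taken at its release. Let $\mathcal H_t$ be the list of pairs held at the end of round $t$, and let $\mathcal A_t$ be the two lists together. Finally, let $D_{j,t}$ be the total weight released at level $j$ in these rounds.

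\begin{lemma}[Conservation]\label{lem:conservation}
For all $t\ge1$ and $z\ge0$,
\[
 \sum_{(\theta,w)\in\mathcal A_t}w=U_t,\qquad
 \sum_{r=1}^t\psi_r(z)=\sum_{(\theta,w)\in\mathcal A_t}w\,\frac z{\theta+z}.
\]
\end{lemma}

\begin{lemma}[Loss at one level]\label{lem:loss}
For all $t\ge1$ and $j\in\mathbb Z$,
\[
 D_{j,t}\le\frac{60}s\sum_{r=1}^t\psi_r(2^{j+1}).
\]
\end{lemma}

Lemma~\ref{lem:loss} is the central estimate. Its constant does not depend on the number of releases or on the spectrum. Summing it over the levels gives the next result.

\begin{proposition}[Retention of weight]\label{prop:retention}
If every candidate in $\mathcal R_t$ is at most $\Lambda$, then
\begin{equation}\label{eq:retention}
 U_t\le\bigl(1+(\Lambda/\mu_t)^a\bigr)W_t(0).
\end{equation}
In particular, $U_t\le2R_t^a\,W_t(0)$ and $\lambda_1U_tE_t\le2R_t^a$.
\end{proposition}

\begin{lemma}[Progress within a cycle]\label{lem:progress}
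For $0\le r<t$,
\begin{equation}\label{eq:progress}
 E_r-E_t\ge\frac{(t-r)^2}{2\kappa R_t^{a}}\,E_t,\qquad
 E_0-E_t\ge\frac{R_t^{1-a}}{2\kappa}\,E_t .
\end{equation}
\end{lemma}

The first bound gives acceleration in long cycles. The second handles restarts: by \eqref{eq:size}, the pool can fill only after a candidate has reached a scale that is exponentially small in $m/s$.

\begin{theorem}[Iteration bound]\label{thm:main}
Let $m\ge1$ and $s\ge1600$, and put
\[
 K=\max\Bigl\{4\kappa\,2^{-m/(4s)},\ \bigl\lceil\sqrt2\,\kappa^{1/2+200/s}\bigr\rceil\Bigr\}.
\]
For every problem \eqref{eq:problem}, every $x^0$ and every $T$, the output of Algorithm~\ref{alg:main} in exact arithmetic satisfies
\[
 f(x^T)-f^*\le2^{\,1-T/(2K)}\bigl(f(x^0)-f^*\bigr).
\]
\end{theorem}

\begin{corollary}[Memory and complexity]\label{cor:main}
Algorithm~\ref{alg:main} reaches accuracy $\varepsilon$ within the following numbers of steps.
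\begin{enumerate}
\item For $s=1600$ and any $m$: \ $O\bigl((\kappa\,2^{-m/6400}+\kappa^{5/8})\log(1/\varepsilon)\bigr)$.
\item For $0<\gamma\le1/8$, $s=200/\gamma$ and $m\ge(400/\gamma)\log_2\kappa$: \ $\bigl\lceil8\kappa^{1/2+\gamma}\log_2(2/\varepsilon)\bigr\rceil$.
\item For $s=10\sqrt m$ and $m\ge400\max\{8,\log_2\kappa\}^2$: \ $\bigl\lceil8\sqrt\kappa\,\log_2(2/\varepsilon)\bigr\rceil$.
\end{enumerate}
\end{corollary}

For $\kappa\ge2$, Proposition~\ref{prop:benchmark} shows that the third bound is optimal up to an absolute constant, among dimension-independent bounds for all step-size rules. With the same memory of order $\log^2\kappa$, complete sweeps need $\Omega((\kappa/\log^2\kappa)\log(1/\varepsilon))$ steps.

The rule also adapts to the spectrum. A few large outlying eigenvalues never crowd a band, so their candidates are held until the end. This gives an analogue of the outlier bounds for conjugate gradients \cite{AL}.

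\begin{theorem}[Large outliers]\label{thm:outliers}
Let $s\ge1600$ and $m\ge s(\log_2\kappa+3)$. For an integer $\ell$ with $0\le\ell\le\min\{s,n-1\}$, put $\kappa_\ell=\lambda_{n-\ell}/\lambda_1$. Algorithm~\ref{alg:main} reaches accuracy $\varepsilon$ whenever
\[
 T\ge\ell\log_2\kappa+\bigl\lceil5\kappa_\ell^{1/2+200/s}\bigr\rceil\,\bigl\lceil\log_2(1/\varepsilon)\bigr\rceil .
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

On strictly convex quadratics, the choice among Ritz step-sizes changes the worst-case order of a gradient method. Complete sweeps gain at most a factor of order $m$ from memory $m$. The quota ordering gains an exponential factor at first, and reaches the order of conjugate gradients with $m=O(\log^2\kappa)$. It does so by holding candidates at every scale and applying only accurate ones from crowded bands.

The constants were chosen to keep the proof short. They are too large to predict performance at the memory sizes used in practice, and we report no experiments. The results assume exact arithmetic, and the pseudo-memory realization inherits the ill-conditioning of moment computations. We have not proved that growing memory is necessary. It remains open whether a fixed $m\ge2$ permits an exponent below one, and whether the present bounds can be attained with the delayed window of LMSD.

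\appendix

\section{Proofs for Section~\ref{sec:weights}}

For polynomials $q$ and $r$ write $\langle q,r\rangle=(q(A)g)^\top r(A)g$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, with $\mathcal P_{-1}=\{0\}$. The form is positive definite on $\mathcal P_{d-1}$. We use the standard fact that the Ritz values on $\mathcal K_d(g)$ are the zeros of the polynomial of degree $d$ orthogonal to $\mathcal P_{d-1}$. These zeros are simple and interlace for consecutive degrees \cite{Szego}. Thus $\langle p,q\rangle=0$ for all $q\in\mathcal P_{d-1}$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The case $d=0$ is trivial. We have $\hat x\in x+\mathcal K_d(g)$ and $\hat g\perp\mathcal K_d(g)$, so $\hat x$ is the minimizer over this set. For $i\ne l$, the product $p_ip_l$ equals $p$ times a polynomial of degree $d-2$. Hence $\langle p_i,p_l\rangle=0$, and the $y_i$ are orthonormal. Equation \eqref{eq:residual} follows from $(1-\lambda/\theta_i)p_i=p$. Its right-hand side is orthogonal to $\mathcal K_d(g)$, so $y_i$ is a Ritz vector.

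Let $q=\sum_iw_ip_i/W(0)$. Then $q\in\mathcal P_{d-1}$ and $q(0)=1$, so $v=q(A)g$ is the gradient at a point of $x+\mathcal K_d(g)$. Orthogonality gives $\|v\|^2=1/W(0)$. Therefore $E\le v^\top A^{-1}v\le1/(\lambda_1W(0))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:release}]
The new gradient is $g'=(I-A/\theta_i)g$. If $q\in\mathcal P_{d-2}$ is nonzero, then $(1-\lambda/\theta_i)q$ is a nonzero element of $\mathcal P_{d-1}$. Hence $q(A)g'\ne0$, so $\dim\mathcal K_{d-1}(g')=d-1$. Also
\[
 (p_i(A)g')^\top q(A)g'=\langle p,(1-\lambda/\theta_i)q\rangle=0 .
\]
The new candidates are therefore the zeros of $p_i$. The vectors $p_l(A)g$ for $l\ne i$ and $p(A)g$ all contain the factor $I-A/\theta_i$. They coincide with the corresponding vectors of the new pool, which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extension}]
Since $\hat g\ne0$, the form is positive definite on $\mathcal P_d$. Both $\{p_1,\dots,p_d,p\}$ and $\{p_1^+,\dots,p_{d+1}^+\}$ are orthogonal bases of $\mathcal P_d$, and all their elements equal $1$ at $0$. There is a unique $\Pi\in\mathcal P_d$ with $\langle\Pi,r\rangle=r(0)$ for all $r\in\mathcal P_d$. Expanding it in the two bases gives
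\begin{equation}\label{eq:kernel}
 \Pi=\sum_{i=1}^dw_ip_i+u\,p=\sum_{i=1}^{d+1}w_i^+p_i^+ .
\end{equation}
At $\lambda=-z$ this reads $p(-z)(W(z)+u)=p^+(-z)W^+(z)$. Since $p^+(-z)/p(-z)=e^{\varphi(z)}$, we obtain \eqref{eq:transport}.

Next let $q=(p-p^+)/\lambda\in\mathcal P_d$. Then
\[
 E-E^+=g^\top A^{-1}\bigl(p(A)^2-p^+(A)^2\bigr)g=\langle q,p+p^+\rangle=\langle q,p\rangle .
\]
Every $r\in\mathcal P_d$ can be written as $r=r(0)p+\lambda\tilde r$ with $\tilde r\in\mathcal P_{d-1}$. Hence
\[
 \langle q,r\rangle=r(0)\langle q,p\rangle+\langle p-p^+,\tilde r\rangle=(E-E^+)\,r(0),
\]
so $q=(E-E^+)\Pi$. The coefficient of $\lambda^d$ is $(-1)^d/\prod_i\theta_i^+$ in $q$ and $(-1)^du/\prod_i\theta_i$ in $\Pi$. This gives \eqref{eq:energy}. Finally, $q(0)=\sum_i1/\theta_i^+-\sum_i1/\theta_i$ and $\Pi(0)=W(0)+u$, which gives \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benchmark}]
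Let $A$ be diagonal with entries $\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{i\pi}m$ for $i=0,\dots,m$. Let the squared components of $g^0$ be $c_0=c_m=\frac12$ and $c_i=1$ otherwise. Write $C_m$ for the Chebyshev polynomial of degree $m$, and define $\xi>0$ by $\cosh\xi=(\kappa+1)/(\kappa-1)$. Then $\xi^2\le4/(\kappa-1)$.

For $0\le l<m$ we have $\sum_ic_i(-1)^i\cos(li\pi/m)=0$. So the polynomial of the pool with $d=m$ is
\[
 p(\lambda)=C_m\Bigl(\frac{\kappa+1-2\lambda}{\kappa-1}\Bigr)\Big/\cosh(m\xi).
\]
Its modulus is $1/\cosh(m\xi)$ at every eigenvalue. A sweep therefore scales all squared components equally, and all sweeps are identical. Each multiplies $f-f^*$ by $\cosh^{-2}(m\xi)\ge e^{-m^2\xi^2}$, which proves part 1.

For part 2 take $m=k$. Any $k$ gradient steps end in $x^0+\mathcal K_k(g^0)$. By Lemma~\ref{lem:basic}, the best reduction factor on this set is $\cosh^{-2}(k\xi)\ge e^{-2k\xi}$.
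\end{proof}

\section{Proofs for Section~\ref{sec:method}}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Let $j_0=\lfloor\log_2\mu\rfloor-1$. All candidates are at least $\mu\ge2^{j_0+1}$, so $N_j=Q_j=0$ for $j\le j_0$. A smallest exceeded level $j$ therefore exists, and $j>j_0$. Then $N_j-N_{j-1}>Q_j-Q_{j-1}=s$. The function $\phi_j-\phi_{j-1}$ vanishes outside $B_j$ and is at most $\phi_j$. Hence $\sum_{\theta_l\in B_j}\phi_j(\theta_l)>s$, and \eqref{eq:rule} gives
\[
 \frac{w_i}{\phi_j(\theta_i)}\le\frac1s\sum_{\theta_l\in B_j}w_l .
\]
With $v_l=2^{-j}\theta_l$,
\begin{equation}\label{eq:V}
 W(2^j)-W(2^{j+1})=\sum_{l=1}^d\frac{w_l}{v_l+3+2/v_l}.
\end{equation}
The denominator is at most $15/2$ for $v_l\in[1/2,2]$. This proves \eqref{eq:cheap}.

For $j_1=\lceil\log_2\lambda_n\rceil$ we have $N_{j_1}=d$ and $Q_{j_1}=s(j_1-j_0)<s(\log_2(\lambda_n/\mu)+3)$. This proves \eqref{eq:size}.
\end{proof}

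\begin{proof}[Proof of Proposition~\ref{prop:realization}]
For part 1, store $x$, $g$, $\hat g$ and $y_1,\dots,y_d$, together with the candidates and weights. By \eqref{eq:residual}, the action of $A$ on $\mathcal K_d(g)$ is known. The product $A\hat g$ extends it to $\mathcal K_{d+1}(g)=\operatorname{span}\{y_1,\dots,y_d,\hat g\}$, which determines the extended pool. A release needs only $Ag$, and $g\in\mathcal K_d(g)$.

For part 2, let $g^k$ and $\alpha_k$ be the gradients and step-sizes of Algorithm~\ref{alg:main}. Put $h_j^k=(g^k)^\top A^jg^k$. For $d\le m$, the candidates are the eigenvalues of the Hankel pencil $([h^k_{i+l+1}],[h^k_{i+l}])_{i,l=0}^{d-1}$. The weights and $\|\hat g\|$ are then determined by $h_0^k,\dots,h_{2d}^k$. So it suffices to maintain $d$, $\mu$ and $h_0^k,\dots,h_{2m}^k$.

Let $\tilde g^k$ be the gradients of the method with the warm start. The $2m+1$ numbers
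\[
 \|\tilde g^0\|^2,\quad(\tilde g^0)^\top\tilde g^1,\quad\|\tilde g^1\|^2,\quad\dots,\quad\|\tilde g^m\|^2
\]
have the form $(g^0)^\top q(A)g^0$ with known polynomials $q$ of exact degrees $0,1,\dots,2m$. They determine $h_0^0,\dots,h_{2m}^0$.

Suppose that $h_0^k,\dots,h_{2m}^k$ are known, and hence $\alpha_k$. Since $\tilde g^{m+k}=\omega(A)g^k$, the next step provides
\begin{align*}
 (\tilde g^{m+k})^\top\tilde g^{m+k+1}&=(g^k)^\top\omega(A)^2(I-\alpha_kA)\,g^k,\\
 \|\tilde g^{m+k+1}\|^2&=(g^k)^\top\omega(A)^2(I-\alpha_kA)^2g^k .
\end{align*}
These polynomials have exact degrees $2m+1$ and $2m+2$, so the two numbers determine $h_{2m+1}^k$ and $h_{2m+2}^k$. Then
\[
 h_j^{k+1}=h_j^k-2\alpha_kh_{j+1}^k+\alpha_k^2h_{j+2}^k,\qquad0\le j\le2m,
\]
completes the induction. The error bound follows from $\tilde x-x^*=\omega(A)(x^T-x^*)$.
\end{proof}

\section{Proofs for Section~\ref{sec:convergence}}

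\begin{proof}[Proof of Lemma~\ref{lem:conservation}]
By \eqref{eq:transport}, the extension in round $r$ adds $u_r-\psi_r(z)$ to $W(z)$. By Lemma~\ref{lem:release}, releasing $(\theta,w)$ subtracts $w\theta/(\theta+z)$. Since $W_0=0$,
\[
 \sum_{(\theta,w)\in\mathcal A_t}w\,\frac\theta{\theta+z}=U_t-\sum_{r=1}^t\psi_r(z).
\]
Taking $z=0$, where $\psi_r=0$, gives the first identity. Subtracting the displayed equation from it gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix $j$ and put $\tau=2^j$ and $\Phi_k=\sum_{r\le k}\varphi_r(\tau)$. The sequence $\Phi_k$ is nondecreasing. Let $V=W(\tau)-W(2\tau)$, and let $V_k$ be its value just after the extension in round $k$. By \eqref{eq:V}, $V$ is nonnegative and releases can only lower it. Let $c_k$ be the sum of $\phi_j(\theta)$ over the releases at level $j$ in round $k$. By \eqref{eq:cheap},
\begin{equation}\label{eq:step0}
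 D_{j,t}\le\frac{15}{2s}\sum_{k=1}^tc_kV_k .
\end{equation}

\medskip
\noindent\textit{Step 1: local weight decays with displacement.}
Applying \eqref{eq:transport} at $\tau$ and at $2\tau$ gives
\begin{align*}
 V_k&=e^{-\varphi_k(\tau)}\bigl(W_{k-1}(\tau)-W_{k-1}(2\tau)\bigr)
 +\bigl(e^{-\varphi_k(\tau)}-e^{-\varphi_k(2\tau)}\bigr)\bigl(W_{k-1}(2\tau)+u_k\bigr)\\
 &\le e^{-\varphi_k(\tau)}V_{k-1}+\psi_k(2\tau),
\end{align*}
where $V_0=0$. Hence
\begin{equation}\label{eq:step1}
 V_k\le\sum_{r=1}^ke^{-(\Phi_k-\Phi_r)}\,\psi_r(2\tau).
\end{equation}

\medskip
\noindent\textit{Step 2: the count grows only with displacement.}
We claim that every extension satisfies
\begin{equation}\label{eq:step2}
 N_j^+-N_j\le\min\{1,\ 6\varphi(\tau)\}.
\end{equation}
The bound $1$ follows from $\theta_{i+1}^+\ge\theta_i$, because $\phi_j$ is nonincreasing and at most $1$.

For the other bound, let $h(\theta)=6\log(1+\tau/\theta)-\phi_j(\theta)$. On $(\tau,2\tau)$,
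\[
 h'(\theta)=\frac1\tau-\frac{6\tau}{\theta(\theta+\tau)}\le0 .
\]
On each side of this interval $\phi_j$ is constant. So $h$ is nonincreasing. It tends to $0$ at infinity and is therefore nonnegative. Since $\theta_i^+\le\theta_i$, we get $\sum_{i\le d+1}h(\theta_i^+)\ge\sum_{i\le d}h(\theta_i)$. This is the bound $6\varphi(\tau)$.

\medskip
\noindent\textit{Step 3: releases are limited by displacement.}
We claim that for $1\le r\le k\le t$,
\begin{equation}\label{eq:step3}
 c_r+\dots+c_k\le2+6(\Phi_k-\Phi_r).
\end{equation}
We may assume that these rounds contain a release at level $j$. Let $Q$ be the value of $Q_j$ in round $r$. Within a cycle $\mu$ never increases, so $Q_j$ never decreases.

Before the extension in round $r$, the pool was empty or satisfied all its quotas. By \eqref{eq:step2}, $N_j\le Q+1$ just after that extension. Just before the last release at level $j$ in rounds $r,\dots,k$, we have $N_j>Q_j\ge Q$. Just after it, therefore, $N_j>Q-1$.

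Between these two moments, the extensions raise $N_j$ by at most $6(\Phi_k-\Phi_r)$. The releases at level $j$ lower it by $c_r+\dots+c_k$. Releases at other levels do not raise it. This proves \eqref{eq:step3}.

\medskip
\noindent\textit{Step 4: summation.}
For $y\ge0$, the indices $k\in[r,t]$ with $\Phi_k-\Phi_r\le y$ form an interval starting at $r$. By \eqref{eq:step3},
\[
 \sum_{k=r}^tc_ke^{-(\Phi_k-\Phi_r)}
 =\int_0^\infty e^{-y}\sum_{\substack{r\le k\le t\\ \Phi_k-\Phi_r\le y}}c_k\;dy
 \le\int_0^\infty e^{-y}(2+6y)\,dy=8 .
\]
Insert \eqref{eq:step1} into \eqref{eq:step0} and exchange the sums. This gives $D_{j,t}\le\frac{15}{2s}\cdot8\sum_{r\le t}\psi_r(2\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:retention}]
Put $z_j=2^{j+1}$. Lemmas~\ref{lem:conservation} and~\ref{lem:loss} give
\[
 D_{j,t}\le\frac{60}s\sum_{(\theta,w)\in\mathcal A_t}w\,\min\{1,z_j/\theta\}.
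\]
A candidate $\theta$ released at level $j$ exceeds $z_j/4$, so $\theta^{-a}\le4^az_j^{-a}\le\sqrt2\,z_j^{-a}$. For any $\theta>0$, summing the geometric series over $z_j\ge\theta$ and over $z_j<\theta$ gives
\[
 \sum_{j\in\mathbb Z}z_j^{-a}\min\{1,z_j/\theta\}
 \le\theta^{-a}\Bigl(\frac1{1-2^{-a}}+\frac1{1-2^{a-1}}\Bigr)\le\frac{2.2}a\,\theta^{-a}.
\]
The last step uses $a\le1/4$. By concavity $1-2^{-a}\ge4a(1-2^{-1/4})$, so the first fraction is at most $1.58/a$. The second is at most $2.47\le0.62/a$.

Since $60\cdot\sqrt2\cdot2.2<200=as/2$, we obtain
\[
 \sum_{\mathcal R_t}w\,\theta^{-a}\le\sqrt2\sum_jz_j^{-a}D_{j,t}\le\frac12\sum_{\mathcal A_t}w\,\theta^{-a}.
\]
Thus $\sum_{\mathcal R_t}w\theta^{-a}\le\sum_{\mathcal H_t}w\theta^{-a}$. The left side is at least $\Lambda^{-a}(U_t-W_t(0))$ by Lemma~\ref{lem:conservation}. The right side is at most $\mu_t^{-a}W_t(0)$. This proves \eqref{eq:retention}. The last two claims follow by taking $\Lambda=\lambda_n$ and using \eqref{eq:EW}.
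\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Releases do not change $E$. By \eqref{eq:energy}, the bound $\delta_k\le\lambda_n$ and the Cauchy--Schwarz inequality,
\[
 E_r-E_t=\sum_{k=r+1}^t\frac1{u_k\delta_k}\ge\frac{(t-r)^2}{\lambda_nU_t}.
\]
Proposition~\ref{prop:retention} gives $1/U_t\ge\lambda_1E_t/(2R_t^a)$, and the first bound follows.

For the second bound, consider $\sum_i1/\theta_i$ over the pool. It starts at $0$, and releases lower it. For $k\le t$, Lemma~\ref{lem:conservation} gives $W_{k-1}(0)+u_k\le U_t$. By \eqref{eq:trace}, the extension in round $k$ therefore raises the sum by at most $(E_{k-1}-E_k)U_t$. The value $\mu_t$ was in the pool at some moment, so
\[
 \frac{R_t}{\lambda_n}=\frac1{\mu_t}\le(E_0-E_t)\,U_t .
\]
The same lower bound for $1/U_t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the loop is left early, the output is $x^*$. Otherwise the $T$ rounds are divided into cycles. Restarts and the final releases do not change $E$, and the output is the last look-ahead point. We may assume that its energy is positive.

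Let $K_1=4\kappa2^{-m/(4s)}$ and $K_2=\lceil\sqrt{2\kappa^{1+a}}\,\rceil$, so that $K=\max\{K_1,K_2\}$. By the first bound in \eqref{eq:progress} and $R_t\le\kappa$, any $K_2$ consecutive rounds of one cycle halve $E$. So a cycle of length $L$ satisfies
\begin{equation}\label{eq:halving}
 E_0/E_L\ge2^{\lfloor L/K_2\rfloor}.
\end{equation}

Suppose that the cycle ends with a restart. Then $d=m$ and no quota is exceeded, so \eqref{eq:size} gives $R_L\ge2^{m/s-3}$. Take the geometric mean of the two bounds in \eqref{eq:progress}, with $r=0$ and $t=L$. Since $R_L\ge1$ and $a\le1/4$,
\[
 \frac{E_0}{E_L}\ge1+\frac{L\,R_L^{1/2-a}}{2\kappa}\ge1+\frac{L\,R_L^{1/4}}{2\kappa}\ge1+\frac L{K_1}.
\]
If $L\le K$, this is at least $1+L/K\ge2^{L/K}$. If $L>K$, then $\lfloor L/K_2\rfloor\ge L/(2K)$ in \eqref{eq:halving}. Every cycle that ends with a restart thus divides $E$ by at least $2^{L/(2K)}$.

Only the last cycle can end without a restart. By \eqref{eq:halving}, it divides $E$ by at least $2^{L/(2K)-1}$. Multiplying over all cycles proves the theorem.
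\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}, any $T\ge2K\log_2(2/\varepsilon)$ suffices. Part 1 is the case $s=1600$. In parts 2 and 3 we have $s\ge1600$ and $m/(4s)\ge\frac12\log_2\kappa$, so $K_1\le4\sqrt\kappa$. In part 2, $K_2=\lceil\sqrt2\,\kappa^{1/2+\gamma}\rceil\le4\kappa^{1/2+\gamma}$. In part 3, $s\ge200\log_2\kappa$ gives $\kappa^{200/s}\le2$, so $K_2\le\lceil2\sqrt{2\kappa}\,\rceil\le4\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers}]
We may again assume that the loop is not left early. By \eqref{eq:size} there is no restart, so the run is a single cycle. Put $\Lambda=4\lambda_{n-\ell}$.

By Cauchy's interlacing theorem, at most $\ell$ candidates of any pool exceed $\lambda_{n-\ell}$. At a release at level $j$, the band $B_j$ contains more than $s\ge\ell$ candidates, by Lemma~\ref{lem:rule}. Hence $2^{j-1}<\lambda_{n-\ell}$, and the released candidate is below $\Lambda$. Now \eqref{eq:retention}, \eqref{eq:EW} and $\mu_t\ge\lambda_1$ give
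\begin{equation}\label{eq:outlierU}
 \lambda_1U_tE_t\le2(4\kappa_\ell)^a .
\end{equation}

Let $G=\sum_i\max\{0,\log_2(\theta_i/\Lambda)\}$, summed over the pool. Then $0\le G\le\ell\log_2\kappa$. The releases inside the loop do not change $G$. By \eqref{eq:interlace}, an extension does not lower $G$, and its pivot satisfies
\[
 \delta=2^{G^+-G}\,\frac{\prod_{i\le d+1}\min\{\theta_i^+,\Lambda\}}{\prod_{i\le d}\min\{\theta_i,\Lambda\}}\le2^{G^+-G}\Lambda .
\]
So $\delta_k\le2\Lambda$ in all but at most $\ell\log_2\kappa$ rounds. Call the rounds with $\delta_k\le2\Lambda$ regular.

Suppose that rounds $r+1,\dots,t$ include $L$ regular ones. By \eqref{eq:energy}, the Cauchy--Schwarz inequality and \eqref{eq:outlierU},
\[
 E_r-E_t\ge\frac{L^2}{2\Lambda U_t}\ge\frac{L^2}{4(4\kappa_\ell)^{1+a}}\,E_t\ge\frac{L^2}{25\,\kappa_\ell^{1+a}}\,E_t .
\]
Every stretch containing $\lceil5\kappa_\ell^{(1+a)/2}\rceil$ regular rounds therefore halves $E$. The stated bound on $T$ provides $\lceil\log_2(1/\varepsilon)\rceil$ disjoint stretches of this kind.
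\end{proof}

\end{document}
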